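# A SHORT PROOF OF THE ERROR ESTIMATE FOR RISK-NEUTRAL CONTROL OF FRACTIONAL DIFFUSION WITH UNCERTAIN EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the a priori error estimate of Antil, Kouri, and Pfefferer for the risk-neutral, linear-quadratic control of fractional diffusion with a random exponent. The setting is theirs: constant control bounds, piecewise constant controls, a conforming discretization of the extended state equation, and quadrature with positive weights. We view the discrete control as a minimizer over the undiscretized admissible set, after which the estimate follows from one algebraic identity, with explicit constants. The published statement needs two corrections: the quadrature error must carry a factor that depends on the control cost, and the two sides of the state estimate must use the same norm. We prove the corrected statement and show by examples that both corrections are necessary.

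**Key words.** optimal control, fractional diffusion, uncertain fractional exponent, variational discretization, error estimates

**AMS subject classifications.** 49M25, 35R11, 65N15, 65N30

## 1. Introduction.

The authors in [1] study optimal control problems governed by

$$\mathcal L^s\mathsf u=\mathsf z\ \text{ in }\Omega,\qquad \mathsf u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\mathcal L$ is a symmetric elliptic operator, the control $\mathsf z$ is deterministic, and the exponent $s\in(0,1)$ is random. They discretize the control by piecewise constants, the state by finite elements for the Stinga–Torrea extension, and the expectation by quadrature. Their main approximation result, [1, Thm. 6.5], concerns the risk-neutral tracking problem with box constraints. It bounds the errors in the optimal control and state by finite element, projection, and quadrature errors, with a constant independent of the mesh and of $s$. This is the theorem that we reprove.

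The proof in [1], the only one known to us, follows the classical approach to discretized controls; see [5], as well as [2] for a fixed exponent and [11] for random coefficients. The exact control is not admissible in the discrete variational inequality, so one tests with its projection. This leaves an additional term. In [1], the resulting expression is split into three parts, the last of which is split again. The pieces are then estimated using the orthogonality of the projection, a sharp weighted trace inequality, and Young's inequality.

No additional term appears when both controls minimize over the same set. This is the advantage of variational discretization [9], which the authors in [7] combine with quadrature. It is also known that a discretized control can fit this framework. The authors in [6, sect. 4] treat it as a perturbation of the operator through which the control acts, and in [8] piecewise constant controls arise from the variational discretization of a mixed method. We claim no novelty for these ideas. Our observation is that, applied to the scheme of [1], they remove nearly all of the estimation. Our contributions are as follows.

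**A short proof.** We insert the projection onto piecewise constants into the discrete state equation and minimize over all admissible controls. The minimizer does not change. The control error is then bounded by a difference of two gradients at a single point, and identity (4.8) expands this difference into the terms of the theorem. The only external result about (1.1) that we use is the extension theorem on which the scheme is based. We use no result of [1].

**The statement.** As printed, [1, Thm. 6.5] has two inaccuracies and cannot be proved verbatim. Remark 4.3 describes them, and Examples 1 and 2 show that the corrections are necessary. Theorem 4.2 requires no additional hypothesis.

**Rates.** As a by-product, we bound the projection error of the optimal control without knowing its regularity, a point left open in [1, Rem. 6.6]. With additional assumptions on the exponent, the bounds, and the desired state, we also obtain a first-order estimate.

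Sections 2 and 3 fix the state equation and the control problem. In section 4, we prove the main theorem and then derive the rates. Section 5 contains the examples. The proof of the main theorem does not depend on sections 4.3 and 5.

## 2. The fractional equation and its extension.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $\mathcal Lw=-\operatorname{div}(A\nabla w)+cw$ with zero Dirichlet conditions, where $A$ is Lipschitz, symmetric, and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. Denote its eigenvalues by $0<\lambda_1\le\lambda_2\le\cdots$ and its orthonormal eigenfunctions by $\varphi_k$. For $t\in\mathbb R$, the space $\mathbb H^t$ has the norm

$$\|v\|_{\mathbb H^t}^2:=\sum_{k\ge1}\lambda_k^tv_k^2,\qquad v_k:=(v,\varphi_k).$$

In particular, $\mathbb H^0=L^2(\Omega)$ and $\mathbb H^1=H_0^1(\Omega)$. With $\Lambda:=\max\{1,\lambda_1^{-1}\}$, we have

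$$\|v\|_{\mathbb H^t}\le\Lambda^{(t'-t)/2}\|v\|_{\mathbb H^{t'}}\qquad\text{for }t\le t'. \tag{2.1}$$

For $s\in\Xi:=(0,1)$, the solution operator of (1.1) is

$$\mathsf S(s)f:=\sum_{k\ge1}\lambda_k^{-s}f_k\varphi_k .$$

It is self-adjoint on $L^2(\Omega)$ with norm at most $\Lambda$. By dominated convergence, $s\mapsto\mathsf S(s)f$ is continuous. We usually omit the argument $s$.

Let $\mathcal C:=\Omega\times(0,\infty)$. Let $\mathbb V(s)$ be the space of functions $w$ on $\mathcal C$ that vanish on $\partial\Omega\times(0,\infty)$ and satisfy $\int_{\mathcal C}y^{1-2s}(w^2+|\nabla w|^2)<\infty$. It is a Hilbert space with the inner product

$$B(w,\Phi):=\frac1{d_s}\int_{\mathcal C}y^{1-2s}\big(A\nabla_xw\cdot\nabla_x\Phi+w_y\Phi_y+cw\Phi\big)\,\mathrm dx\,\mathrm dy,\qquad d_s:=2^{1-2s}\frac{\Gamma(1-s)}{\Gamma(s)},$$

and the norm $\|\cdot\|_B$. We write $\operatorname{tr}w:=w(\cdot,0)$. The following result is due to Stinga and Torrea [13], building on [3]; see [2, sect. 2.3] for this weak form.

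**THEOREM 2.1** (extension). *For each $s\in\Xi$, the map $\operatorname{tr}:\mathbb V(s)\to L^2(\Omega)$ is bounded. For $f\in L^2(\Omega)$, the unique $\mathscr U_f\in\mathbb V(s)$ with*

$$B(\mathscr U_f,\Phi)=(f,\operatorname{tr}\Phi)\qquad\forall\,\Phi\in\mathbb V(s) \tag{2.2}$$

*satisfies $\operatorname{tr}\mathscr U_f=\mathsf Sf$.*

We need no information on how the norm of $\operatorname{tr}$ depends on $s$.

## 3. The risk-neutral control problem.

Let $P$ be a Borel probability measure on $\Xi$ with expectation $\mathbb E$. Throughout, $\mu>0$ and $\mathsf a<\mathsf b$ are constants, and $\mathsf u_d:\Xi\to L^2(\Omega)$ is bounded and continuous. We set

$$\mathsf Z_{\rm ad}:=\{\mathsf z\in L^2(\Omega):\ \mathsf a\le\mathsf z\le\mathsf b\text{ a.e.}\}$$

and consider

$$\min_{\mathsf z\in\mathsf Z_{\rm ad}}J(\mathsf z):=\frac12\mathbb E\big[\|\mathsf S\mathsf z-\mathsf u_d\|^2\big]+\frac\mu2\|\mathsf z\|^2. \tag{3.1}$$

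By Theorem 2.1, this is also the extended problem of [1]. Since $J$ is a continuous and strongly convex quadratic, it has a unique minimizer $\bar{\mathsf z}$ on $\mathsf Z_{\rm ad}$. The optimal state and adjoint state,

$$\bar{\mathsf u}:=\mathsf S\bar{\mathsf z},\qquad\bar{\mathsf p}:=\mathsf S(\bar{\mathsf u}-\mathsf u_d),$$

are bounded continuous functions of $s$ with values in $L^2(\Omega)$. The gradient at $\bar{\mathsf z}$ is $\nabla J(\bar{\mathsf z})=\mathbb E[\bar{\mathsf p}]+\mu\bar{\mathsf z}$, and

$$(\nabla J(\bar{\mathsf z}),\mathsf z-\bar{\mathsf z})\ge0\qquad\forall\,\mathsf z\in\mathsf Z_{\rm ad}. \tag{3.2}$$

## 4. Discrete problem and error estimates.

For each $s$, let $\mathbb V_h(s)$ be a finite-dimensional subspace of $\mathbb V(s)$. Given $f\in L^2(\Omega)$, we define $\mathsf S_hf:=\operatorname{tr}U_h$, where $U_h\in\mathbb V_h(s)$ solves

$$B(U_h,\Phi)=(f,\operatorname{tr}\Phi)\qquad\forall\,\Phi\in\mathbb V_h(s). \tag{4.1}$$

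The scheme of [1] is a special case. It uses the first-degree tensor product elements of [12] on a truncated cylinder $\Omega\times(0,\tau)$. These vanish at $y=\tau$, so their extensions by zero belong to $\mathbb V(s)$.

Let $\mathbb P_0$ be the space of piecewise constant functions on a mesh $\mathscr T_\Omega$ of $\Omega$, and let $\Pi$ be the $L^2(\Omega)$-orthogonal projection onto $\mathbb P_0$. Since $\Pi$ takes averages over elements,

$$\Pi\,\mathsf Z_{\rm ad}=\mathsf Z_{\rm ad}\cap\mathbb P_0. \tag{4.2}$$

Finally, let $\mathbb E_Q[\xi]:=\sum_{j=1}^Q\omega_j\xi(s_j)$ with nodes $s_j\in\Xi$ and positive weights $\omega_j$ that sum to one. The discrete optimal control $\bar Z$ is the unique solution to

$$\min_{Z\in\mathsf Z_{\rm ad}\cap\mathbb P_0}\ \frac12\mathbb E_Q\big[\|\mathsf S_hZ-\mathsf u_d\|^2\big]+\frac\mu2\|Z\|^2. \tag{4.3}$$

### 4.1. Stability of the discrete state.

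The next lemma is a dual form of the minimal energy argument for the trace constant; cf. [4, sect. 2].

**LEMMA 4.1.** *For every $s\in\Xi$, the operator $\mathsf S_h$ is self-adjoint on $L^2(\Omega)$, and*

$$\|\mathsf S_hf\|\le\Lambda\|f\|,\qquad\|\mathsf S_hf\|_{\mathbb H^s}\le\Lambda\|f\|\qquad\forall\,f\in L^2(\Omega).$$

*Proof.* By (2.2) and (4.1), $U_h=R\mathscr U_f$, where $R$ is the $B$-orthogonal projection onto $\mathbb V_h(s)$. Testing the equation for $\mathscr U_g$ with $R\mathscr U_f$ gives

$$(\mathsf S_hf,g)=B(R\mathscr U_f,R\mathscr U_g), \tag{4.4}$$

which is symmetric in $f$ and $g$. Since $\|\mathscr U_f\|_B^2=(f,\mathsf Sf)=\|f\|_{\mathbb H^{-s}}^2$, we obtain $|(\mathsf S_hf,g)|\le\|f\|_{\mathbb H^{-s}}\|g\|_{\mathbb H^{-s}}$. By duality, $\|\mathsf S_hf\|_{\mathbb H^s}\le\|f\|_{\mathbb H^{-s}}$, and (2.1) yields both bounds. ∎

### 4.2. The main error estimate.

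The spatial and quadrature errors are measured by

$$\begin{aligned}
\mathcal E_h&:=\mathbb E_Q\Big[\|(\mathsf S-\mathsf S_h)\bar{\mathsf z}\|+\|(\mathsf S-\mathsf S_h)(\bar{\mathsf u}-\mathsf u_d)\|+\|\bar{\mathsf p}-\Pi\bar{\mathsf p}\|\Big]+\|\bar{\mathsf z}-\Pi\bar{\mathsf z}\|,\\
\mathcal E_{\rm quad}&:=\big\|\mathbb E[\bar{\mathsf p}]-\mathbb E_Q[\bar{\mathsf p}]\big\|.
\end{aligned}$$

These are the quantities of [1, Thm. 6.5], where $\mathcal E_{\rm fem}$ denotes $C\mathcal E_h$.

**THEOREM 4.2.** *Let $\bar{\mathsf z}$ solve* (3.1)*, and let $\bar Z$ solve* (4.3)*. Then*

$$\|\bar{\mathsf z}-\bar Z\|\le\frac1\mu\big(\Lambda^2\mathcal E_h+\mathcal E_{\rm quad}\big). \tag{4.5}$$

*Moreover, both for $X=L^2(\Omega)$ and for $X=\mathbb H^s$, with $s$ the quadrature variable,*

$$\mathbb E_Q\big[\|\bar{\mathsf u}-\mathsf S_h\bar Z\|_X\big]\le\mathbb E_Q\big[\|(\mathsf S-\mathsf S_h)\bar{\mathsf z}\|_X\big]+\frac\Lambda\mu\big(\Lambda^2\mathcal E_h+\mathcal E_{\rm quad}\big). \tag{4.6}$$

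*Remark* 4.3 (comparison with the published statement). In [1, (6.13) and (6.14)], the control error and the $\mathbb H^s$ state error are each bounded by $C\mathcal E_h+\mathcal E_{\rm quad}$. Theorem 4.2 differs in two respects.

(i) The term $\mathcal E_{\rm quad}$ carries a factor that depends on $\mu$, as it also does if one follows the proof in [1]. For $\mu\ge1$, (4.5) implies the printed control estimate. For $\mu<1$, that estimate is false in general, and the factor $1/\mu$ is optimal (Example 1).

(ii) The last display of the proof in [1] bounds an $\mathbb H^s$-norm by $L^2(\Omega)$-norms. The resulting estimate is false even when $\mathcal E_{\rm quad}=0$ (Example 2). One can either use $L^2(\Omega)$ on the left or measure $(\mathsf S-\mathsf S_h)\bar{\mathsf z}$ in $\mathbb H^s$ on the right, and (4.6) contains both versions. For $X=L^2(\Omega)$, its first term is at most $\mathcal E_h$.

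*Proof of Theorem* 4.2. Define, on all of $L^2(\Omega)$,

$$J_h(\mathsf z):=\frac12\mathbb E_Q\big[\|\mathsf S_h\Pi\mathsf z-\mathsf u_d\|^2\big]+\frac\mu2\|\mathsf z\|^2,\qquad\nabla J_h(\mathsf z)=\mathbb E_Q\big[\Pi\mathsf S_h(\mathsf S_h\Pi\mathsf z-\mathsf u_d)\big]+\mu\mathsf z .$$

On $\mathbb P_0$, this is the objective of (4.3). For $\mathsf z\in\mathsf Z_{\rm ad}$, the bound $\|\Pi\mathsf z\|\le\|\mathsf z\|$ and (4.2) give $J_h(\mathsf z)\ge J_h(\Pi\mathsf z)\ge J_h(\bar Z)$. Hence $\bar Z$ minimizes $J_h$ over the whole of $\mathsf Z_{\rm ad}$.

With $e:=\bar{\mathsf z}-\bar Z$, we therefore have $(\nabla J_h(\bar Z),e)\ge0\ge(\nabla J(\bar{\mathsf z}),e)$, the second inequality being (3.2). Since $J_h$ is $\mu$-strongly convex,

$$\mu\|e\|^2\le(\nabla J_h(\bar{\mathsf z})-\nabla J_h(\bar Z),e)\le(\nabla J_h(\bar{\mathsf z})-\nabla J(\bar{\mathsf z}),e),$$

so that

$$\mu\|e\|\le\|\nabla J(\bar{\mathsf z})-\nabla J_h(\bar{\mathsf z})\|\le\mathcal E_{\rm quad}+\mathbb E_Q\big[\|\bar{\mathsf p}-\Pi\mathsf S_h(\mathsf S_h\Pi\bar{\mathsf z}-\mathsf u_d)\|\big]. \tag{4.7}$$

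Now recall that $\bar{\mathsf p}=\mathsf S(\mathsf S\bar{\mathsf z}-\mathsf u_d)$. Changing one operator at a time gives

$$\begin{aligned}
\bar{\mathsf p}-\Pi\mathsf S_h(\mathsf S_h\Pi\bar{\mathsf z}-\mathsf u_d)={}&(\bar{\mathsf p}-\Pi\bar{\mathsf p})+\Pi(\mathsf S-\mathsf S_h)(\bar{\mathsf u}-\mathsf u_d)\\
&+\Pi\mathsf S_h(\mathsf S-\mathsf S_h)\bar{\mathsf z}+\Pi\mathsf S_h^2(\bar{\mathsf z}-\Pi\bar{\mathsf z}).
\end{aligned} \tag{4.8}$$

The four summands are those of $\mathcal E_h$, up to operators of norm at most $\Lambda^2$ by Lemma 4.1. This proves (4.5). Finally, $\bar{\mathsf u}-\mathsf S_h\bar Z=(\mathsf S-\mathsf S_h)\bar{\mathsf z}+\mathsf S_he$ and $\|\mathsf S_he\|_X\le\Lambda\|e\|$, which proves (4.6). ∎

### 4.3. Rates of convergence.

From here on, $\mathscr T_\Omega$ is shape regular with mesh size $h\le1/2$, so that $\|v-\Pi v\|\le Ch\|v\|_{\mathbb H^1}$. Let $\eta_s$ be the smallest constant such that

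$$\|\mathscr U_f-R\mathscr U_f\|_B\le\eta_s\|f\|_{\mathbb H^{1-s}}\qquad\forall\,f\in\mathbb H^{1-s}.$$

We state the rates in terms of $\eta_s$, for which the following bound is known [10, sect. 4.1]. Let $\mathcal L=-\Delta$ on a convex polytope with $N\le3$, and let $\mathscr T_\Omega$ be quasi-uniform. Take first-degree tensor product elements with the nodes $y_m=(m/M)^\gamma\tau$, $0\le m\le M$, where $\gamma>1/s$, $M=\lceil1/h\rceil$, and $\tau=\max\{1,3|\log h|/\sqrt{\lambda_1}\}$. Then

$$\eta_s\le C_s\,h|\log h|^s, \tag{4.9}$$

with $C_s$ independent of $h$.

We use the following standard interpolation argument.

**LEMMA 4.4.** *Let $t\in\mathbb R$ and $\eta>0$. Let $n$ be a seminorm on $L^2(\Omega)$ with $n(v)\le\|v\|_{\mathbb H^t}$ and $n(v)\le\eta\|v\|_{\mathbb H^{t+1}}$ for all $v$. Then $n(v)\le2\eta^\theta\|v\|_{\mathbb H^{t+\theta}}$ for $0\le\theta\le1$.*

*Proof.* Apply the second bound to the modes of $v$ with $\lambda_k\le\eta^{-2}$ and the first bound to the others. Each part contributes at most $\eta^\theta\|v\|_{\mathbb H^{t+\theta}}$. ∎

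Taking $n(v)=\|v-\Pi v\|$ and $t=0$, we obtain

$$\|v-\Pi v\|\le Ch^\theta\|v\|_{\mathbb H^\theta},\qquad0\le\theta\le1. \tag{4.10}$$

Next, take $n(f)=\|\mathscr U_f-R\mathscr U_f\|_B$ and $t=-s$. By (2.2) and (4.4),

$$((\mathsf S-\mathsf S_h)f,g)=B(\mathscr U_f-R\mathscr U_f,\mathscr U_g-R\mathscr U_g)\le n(f)\,n(g).$$

Since $n(g)\le\|g\|_{\mathbb H^{-s}}$ and $n(g)\le2\eta_s^s\|g\|$, it follows that, for $0\le\theta\le1$,

$$\|(\mathsf S-\mathsf S_h)f\|_{\mathbb H^s}\le\eta_s\|f\|_{\mathbb H^{1-s}},\qquad\|(\mathsf S-\mathsf S_h)f\|\le4\eta_s^{s+\theta}\|f\|_{\mathbb H^{\theta-s}}. \tag{4.11}$$

**COROLLARY 4.5.** *The following estimates hold with constants that depend only on the data and the shape regularity of $\mathscr T_\Omega$.*

(i) *Without further assumptions,*

$$\|\bar{\mathsf z}-\bar Z\|\le C\Big(\mathbb E_Q\big[\eta_s^{2s}+h^{\min\{2s,1\}}\big]+\mathcal E_{\rm quad}\Big).$$

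(ii) *Suppose that $\mathsf a\le0\le\mathsf b$ and $\varepsilon>0$. Let $\Xi_0\subset[\varepsilon,1)$ be an interval that contains the nodes and has $P(\Xi_0)=1$. If $\sup_{s\in\Xi_0}\|\mathsf u_d(s)\|_{\mathbb H^{1-2s}}<\infty$, then*

$$\|\bar{\mathsf z}-\bar Z\|+\mathbb E_Q\big[\|\bar{\mathsf u}-\mathsf S_h\bar Z\|_{\mathbb H^s}\big]\le C\big(h+\mathbb E_Q[\eta_s]+\mathcal E_{\rm quad}\big).$$

*Proof.* Let $\chi(v):=\min\{\mathsf b,\max\{\mathsf a,v\}\}$ be the projection onto $\mathsf Z_{\rm ad}$. Then (3.2) reads $\bar{\mathsf z}=\chi(-\mathbb E[\bar{\mathsf p}]/\mu)$.

(i) The function $\chi(-\Pi\mathbb E_Q[\bar{\mathsf p}]/\mu)$ is piecewise constant, and $\chi$ is nonexpansive. Hence

$$\mu\|\bar{\mathsf z}-\Pi\bar{\mathsf z}\|\le\big\|\mathbb E[\bar{\mathsf p}]-\Pi\mathbb E_Q[\bar{\mathsf p}]\big\|\le\mathcal E_{\rm quad}+\mathbb E_Q\big[\|\bar{\mathsf p}-\Pi\bar{\mathsf p}\|\big]. \tag{4.12}$$

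The norm $\|\bar{\mathsf p}\|_{\mathbb H^{2s}}=\|\bar{\mathsf u}-\mathsf u_d\|$ is bounded in $s$. We estimate $\mathcal E_h$ using (4.12), (4.10) with $\theta=\min\{2s,1\}$, and (4.11) with $\theta=s$. The claim follows from (4.5).

(ii) We first show that $\bar{\mathsf z}\in\mathbb H^1$ by the bootstrap argument of [2, Lem. 3.5]. Because $\mathsf a\le0\le\mathsf b$, the map $\chi$ does not increase the $\mathbb H^1$-norm. Being nonexpansive in $L^2(\Omega)$, it does not increase the $K$-functional of the pair $(L^2(\Omega),\mathbb H^1)$. It therefore maps $\mathbb H^t$ into itself for $0\le t\le1$; cf. [14, Lem. 28.1].

Suppose that $\bar{\mathsf z}\in\mathbb H^t$, and set $t':=\min\{t+4\varepsilon,1\}$. Then $\bar{\mathsf p}=\mathsf S^2\bar{\mathsf z}-\mathsf S\mathsf u_d$ is bounded in $\mathbb H^{t'}$ on $\Xi_0$. Thus $\mathbb E[\bar{\mathsf p}]$, and with it $\bar{\mathsf z}$, belongs to $\mathbb H^{t'}$. Starting from $t=0$, we reach $t=1$ in finitely many steps.

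Consequently, on $\Xi_0$, $\bar{\mathsf p}$ is bounded in $\mathbb H^1$ and $\bar{\mathsf u}-\mathsf u_d$ is bounded in $\mathbb H^{1-2s}$. We insert (4.10) with $\theta=1$ and (4.11) with $\theta=1-s$ into Theorem 4.2. ∎

*Remark* 4.6. Whenever (4.9) holds at the nodes, part (ii) gives the rate of [1, Cor. 6.7], with a constant that involves $\max_jC_{s_j}$. That corollary assumes that $P([\varepsilon,1-\varepsilon])=1$ and that $\mathsf u_d$ is continuous into $H^1(\Omega)$. This implies our condition on $\mathsf u_d$ for $\Xi_0=[\varepsilon,1-\varepsilon]$ if $\varepsilon>1/4$, or if $\mathsf u_d$ takes values in $H_0^1(\Omega)$. For $\varepsilon<1/4$, the $H^1(\Omega)$ assumption alone does not give this rate (Example 3).

## 5. Examples.

We take $\Omega=(0,1)$ and $\mathcal L=-\mathrm d^2/\mathrm dx^2$, so that $\lambda_k=(k\pi)^2$ and $\varphi_k=\sqrt2\sin(k\pi x)$. The mesh has the nodes $x_j=j/M$, with $h=1/M$, and $\mathbb V_h(s)$ is as in (4.9). The constant function $1$ has the coefficients $2\sqrt2/(k\pi)$ for odd $k$ and $0$ for even $k$.

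### 5.1. Example 1.

We show that the factor $1/\mu$ in (4.5) is optimal. Let $P$ be uniform, and let $\mathbb E_Q$ be the midpoint rule. Fix $k$, and set

$$-\mathsf a=\mathsf b=2/\mu,\qquad\mathsf u_d(s)=q(s)\lambda_k^s\varphi_k,\qquad q(s)=1-12(s-\tfrac12)^2.$$

Since $\mathbb E[q]=0$, we have $\nabla J(0)=0$. Thus $\bar{\mathsf z}=0$, $\bar{\mathsf p}=-q\varphi_k$, and $\mathcal E_{\rm quad}=1$. By (4.9)–(4.11), $\mathcal E_h\to0$ as $h\to0$.

The same $\bar Z$ is the discrete control for the problem with $P=\delta_{1/2}$. That problem has no quadrature error, and its solution is $(\mu+\lambda_k^{-1})^{-1}\varphi_k$. Applying Corollary 4.5(i) to it, we find that

$$\|\bar{\mathsf z}-\bar Z\|\to(\mu+\lambda_k^{-1})^{-1}\qquad\text{as }h\to0.$$

For large $k$, this limit is arbitrarily close to $1/\mu$. Similarly, the $L^2(\Omega)$ state error tends to $\lambda_k^{-1/2}(\mu+\lambda_k^{-1})^{-1}$, which exceeds $1$ for $k=1$ and $\mu=1/10$. Hence $\mathcal E_{\rm quad}$ cannot have the coefficient $1$ in either estimate.

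### 5.2. Example 2.

We show that $\mathcal E_h$ does not control the state error in $\mathbb H^s$. Let $P=\delta_{1/2}$, $\mathbb E_Q=\mathbb E$, $\mathsf a=1$, $\mathsf b=2$, and $\mathsf u_d=\mathsf S1$. Then $\bar{\mathsf z}=1$, $\bar{\mathsf p}=0$, and $\mathcal E_{\rm quad}=0$. Since $1\in\mathbb H^{1/4}$, (4.11) with $\theta=3/4$ and (4.9) give

$$\mathcal E_h=\|(\mathsf S-\mathsf S_h)1\|\le C\eta_{1/2}^{5/4}=o(h).$$

On the other hand, $v:=\mathsf S_h\bar Z$ is continuous, piecewise linear, and zero at both endpoints. Integration by parts gives $\lambda_kv_k=\sum_j\beta_j\sin(k\pi j/M)$ with $\beta_j$ independent of $k$. Therefore $\lambda_kv_k+\lambda_{k'}v_{k'}=0$ for $k'=2M-k$. In contrast, $\lambda_k\bar{\mathsf u}_k=2\sqrt2$ for every odd $k$.

Thus, for each odd $k<M$, the error $w:=\bar{\mathsf u}-v$ satisfies $\lambda_i|w_i|\ge2\sqrt2$ for some $i\in\{k,k'\}$. Summing over these disjoint pairs, we obtain

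$$\|\bar{\mathsf u}-\mathsf S_h\bar Z\|_{\mathbb H^{1/2}}^2\ge\lfloor M/2\rfloor\,\frac8{(2\pi M)^3}\ge\kappa h^2$$

for some $\kappa>0$. No bound by $C(\mathcal E_h+\mathcal E_{\rm quad})$ is possible.

### 5.3. Example 3.

We justify the last claim of Remark 4.6. Let $P=\delta_s$ with $s<1/4$, $\mathbb E_Q=\mathbb E$, $\mu=1$, and $\mathsf u_d\equiv1$. The unconstrained minimizer has the coefficients

$$\bar{\mathsf z}_k=\frac{2\sqrt2}{k\pi\,(\lambda_k^s+\lambda_k^{-s})}\quad(k\text{ odd}),\qquad\bar{\mathsf z}_k=0\quad(k\text{ even}).$$

These are summable, so the minimizer is bounded, and it is the optimal control when $-\mathsf a=\mathsf b$ is large.

Since $\bar Z$ is piecewise constant, $k\bar Z_k$ is $2M$-periodic in $k$. For large $M$ and odd $k\in[M,2M]$, the error $w:=\bar{\mathsf z}-\bar Z$ therefore satisfies

$$kw_k-(k+2M)w_{k+2M}=k\bar{\mathsf z}_k-(k+2M)\bar{\mathsf z}_{k+2M}\ge\kappa M^{-2s}$$

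for some $\kappa>0$. One of the two coefficients of $w$ is then at least $\kappa M^{-1-2s}/8$ in modulus. There are at least $M/2$ such disjoint pairs, so $\|\bar{\mathsf z}-\bar Z\|\ge\kappa'h^{1/2+2s}$ with $\kappa'>0$. This is not $O(h|\log h|^s)$.

## 6. Conclusion.

We have proved the risk-neutral error estimate of [1], with two necessary corrections, by comparing two minimizers over the same admissible set. The argument uses only the conformity of the state discretization, the positivity of the quadrature weights, and the fact that the projection onto the control space preserves the constraints. The last property can fail for continuous piecewise linear controls, which are not covered. As in [1], the error estimates concern the expected value and not general risk measures.
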